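# Minimum-Variance Polynomial Sketches from Codes and Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial sketch approximates the kernel $(x^\top y)^p$ on $\mathbb R^d$ by $D$ features, each a product of $p$ random linear forms. Structured sketches such as TensorSRHT lower the variance by making these features dependent. We ask how far dependence can lower it. First, we prove a closed-form lower bound that allows any joint law of the $pD$ weight vectors. It covers real, complex and complex-to-real sketches of tensor products, whenever the input correlation is at least $d^{-1/2}$ in absolute value. Second, we show that sketches indexed by Reed–Solomon codes attain the bound exactly, in time $O(pd\log d+pD)$. The real version is also optimal among rotation-invariant sketches for every data distribution on the sphere at once. Third, we allow sketches to exploit the equality of their $p$ inputs, and determine the asymptotically minimal variance over complex inputs for every $D$. The optimal sketches then come from Steiner systems. In both models, $D$ times the minimal variance is a staircase with steps at $D\asymp d,d^2,\dots,d^p$. TensorSRHT descends only the first step.

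## 1 Introduction

Polynomial sketches are the building blocks of random feature approximations for dot product kernels (Kar and Karnick, 2012; Pham and Pagh, 2013). Wacker et al. (2024) computed the variances of several such sketches and identified two ways of reducing them. One is to use complex weights. The other is to couple the features through orthogonal weights, as TensorSRHT does. Later constructions combine both ideas, including complex-to-real ProductSRHT (Wacker et al., 2023) and complex TensorSketch (Sharma et al., 2026).

These works compare particular couplings with one another. The sharp optimality results that we know assume i.i.d. weight entries (Wacker et al., 2023, 2024; Meyer and Avron, 2023), and so exclude TensorSRHT itself. The lower bounds of Meyer et al. (2025) allow dependence, but give only exponential growth in $p$, under a conditioning assumption. To our knowledge, the following question has not been considered.

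> *What is the smallest variance of an unbiased polynomial sketch with $D$ features, if its weights may depend on each other arbitrarily?*

We make the following contributions.

**A lower bound for arbitrary couplings.** We write the variance as a combination of squared norms of partial traces of one matrix, and bound each norm by a rank (Theorem 2). Expansions of this kind occur in quantum coding theory (Rains, 1998) and in the analysis of independent probes by Meyer and Avron (2023). The rank argument is that of Welch (1974).

**Sketches that attain it.** A block of TensorSRHT selects the coordinates that it multiplies according to a repetition code. We use a Reed–Solomon code instead, and show that the resulting sketch is exactly optimal at finite $d$, $p$ and $D$ (Theorem 3). Sampling from orthogonal arrays is a classical variance reduction technique (Bush, 1952; Owen, 1992), and Reed–Solomon codes are known to minimize the corresponding energies among codes (Ashikhmin and Barg, 1999; Cohn and Zhao, 2014). Our competitors are arbitrary random real or complex vectors, which need not come from any code.

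**Sketches with tied factors.** The sketches above remain unbiased when each factor receives a different input. Dropping this requirement moves the $k$-th step of the staircase to $D\approx d^k/(p(p-1)\cdots(p-k+1))$. We prove this for all $D$, in the worst case over complex inputs (Theorem 11). We also find exact optima in low dimension (Theorem 10).

Section 2 sets up the problem and Section 3 proves the lower bound. Section 4 constructs optimal sketches, and Section 5 treats tied factors and compares all constructions. The longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation

We assume $d\ge2$ and write $[p]=\{1,\dots,p\}$ and $z_+=\max(z,0)$. The conjugate transpose of $M$ is $M^*$, and $\|M\|$ is its Frobenius norm. The variance of a complex variable is $\mathbb V[Z]=\mathbb E|Z-\mathbb EZ|^2$. If $M$ is positive semidefinite with rank at most $r$, then
$$\|M\|^2\ge(\operatorname{tr}M)^2/r,\tag{1}$$
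with equality when $M$ is a multiple of an orthogonal projection of rank $r$.

### 2.2 Product Sketches

A *product sketch* is a random array of vectors $w_{i,\ell}\in\mathbb C^d$, $i\in[p]$, $\ell\in[D]$, with any joint law. For tuples $X=(x_1,\dots,x_p)$ and $Y=(y_1,\dots,y_p)$ of real vectors, it defines
$$\Phi(X)_\ell=\prod_{i=1}^p w_{i,\ell}^*x_i,\qquad \hat k(X,Y)=\Phi(X)^\top\overline{\Phi(Y)}.$$
Normalizing constants are absorbed into the weights. We distinguish three types:

- **R:** the weights are real and the estimator is $\hat k$.
- **C:** the weights are complex and the estimator is $\hat k$.
- **CtR** (complex-to-real)**:** the weights are complex and the estimator is $\operatorname{Re}\hat k$.

A sketch is *unbiased* if its estimator has mean $\prod_ix_i^\top y_i$. Taking all $x_i=x$ and all $y_i=y$ gives the polynomial kernel. The Gaussian and Rademacher sketches, TensorSRHT and ProductSRHT are unbiased product sketches. So is TensorSketch, when written in the Fourier domain.

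The *risk at $t$* is the supremum of the variance over unit vectors with $x_i^\top y_i=t$ for all $i$. We denote its infimum over unbiased sketches of type $\tau$ by $v_\tau(D,t)$.

A sketch is *invariant* if its law is unchanged when the weights of each factor are rotated separately. Its risk is then simply its variance for the polynomial kernel at any unit $x,y$ with $x^\top y=t$. Independent Haar rotations make an unbiased sketch invariant without increasing its risk. Hence $v_\tau(D,t)$ is also the least polynomial kernel variance of an invariant sketch.

## 3 A Lower Bound for Product Sketches

### 3.1 A Variance Formula

Define
$$a=\frac{d(dt^2-1)}{(d-1)(d+2)},\qquad b=\frac{d(1-t^2)}{d-1},\qquad c=2a+b=\frac{d\,(d+(d-2)t^2)}{(d-1)(d+2)},$$
and put $\omega_{jk}=a^{p-k}(2a)^jb^{k-j}$. Note that $a+c/d=t^2$, and that $a\ge0$ exactly when $t^2\ge1/d$.

The estimator depends on the weights only through the matrix
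$$\rho=d^{-p}\sum_{\ell=1}^D\bigotimes_{i=1}^pw_{i,\ell}w_{i,\ell}^*,$$
since $\hat k=d^p(\otimes_iy_i)^\top\rho\,(\otimes_ix_i)$. For type CtR we replace $\rho$ by $(\rho+\bar\rho)/2$.

For $T\subseteq S\subseteq[p]$, let $\rho_{S,T}$ be obtained from $\rho$ by taking the trace in each factor outside $S$ and applying $M\mapsto M^{\rm s}=(M+M^\top)/2$ in each factor in $T$.

**Lemma 1.** *Fix the weights and unit vectors with $x_i^\top y_i=t$. Replace each pair $(x_i,y_i)$ by $(O_ix_i,O_iy_i)$, where the $O_i$ are independent Haar orthogonal matrices. Then the estimator has mean $t^p\operatorname{tr}\rho$ and variance*
$$\sum_{T\subseteq S\subseteq[p]}\omega_{|T|,|S|}\left(\|\rho_{S,T}\|^2-\frac{(\operatorname{tr}\rho)^2}{d^{|S|}}\right).\tag{2}$$

*Proof.* Let $(x,y)$ be one rotated pair. The mean follows from $\mathbb E[xy^\top]=tI/d$. By orthogonal invariance and the symmetry $i\leftrightarrow k$,
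$$d^2\,\mathbb E[y_ix_jy_kx_l]=A(\delta_{ij}\delta_{kl}+\delta_{il}\delta_{jk})+B\,\delta_{ik}\delta_{jl}$$
for some $A,B$. Contracting indices gives $dt^2=(d+1)A+B$ and $d=2A+dB$, so $A=a$ and $B=a+b$. For complex matrices $M,N$, it follows that
$$d^2\,\mathbb E\big[(y^\top Mx)\overline{(y^\top Nx)}\big]=a\operatorname{tr}M\,\overline{\operatorname{tr}N}+2a\langle M^{\rm s},N^{\rm s}\rangle+b\langle M,N\rangle,\tag{3}$$
where $\langle M,N\rangle=\operatorname{tr}(MN^*)$. Multiplying (3) over the $p$ factors shows that the second moment is $\sum\omega_{|T|,|S|}\|\rho_{S,T}\|^2$. Finally, $\sum\omega_{|T|,|S|}d^{-|S|}=(a+c/d)^p=t^{2p}$. ∎

### 3.2 The Bound

Let $r_{jk}=1$ for type R, $r_{jk}=2^j$ for type C, and $r_{jk}=2^{\min(j+1,k)}$ for type CtR. Define
$$L_\tau(D,t)=\sum_{k=1}^p\sum_{j=0}^k\binom pk\binom kj\,\omega_{jk}\left(\frac1{r_{jk}D}-\frac1{d^k}\right)_+.\tag{4}$$
For real weights this reduces to
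$$L_{\rm R}(D,t)=\sum_{k=1}^p\binom pka^{p-k}c^k\left(\frac1D-\frac1{d^k}\right)_+.\tag{5}$$

**Theorem 2 (Lower bound).** *For all $d,p,D$, every type $\tau$ and every $t$ with $1/d\le t^2\le1$, we have $v_\tau(D,t)\ge L_\tau(D,t)$.*

*Proof.* Let $|T|=j$ and $|S|=k$. The matrix $(ww^*)^{\rm s}=(ww^*+\bar w\bar w^*)/2$ is positive semidefinite with rank at most two, and at most one if $w$ is real. Averaging with the complex conjugate at most doubles the rank, and has no effect when $T=S$. Thus $\rho_{S,T}$ is positive semidefinite, has trace $\operatorname{tr}\rho$, and has rank at most $\min(r_{jk}D,d^k)$.

All $\omega_{jk}$ are nonnegative. By (1) and (2), the second moment over the rotations is therefore at least $(\operatorname{tr}\rho)^2(t^{2p}+L_\tau)$.

Unbiasedness gives $\mathbb E\rho=d^{-p}I$, so $\mathbb E(\operatorname{tr}\rho)^2\ge1$. The variance of the sketch, averaged over rotated inputs, is thus at least $L_\tau$. So is its supremum. ∎

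**Remark (Biased sketches).** For fixed weights with $s=\operatorname{tr}\rho$, the same argument bounds the averaged mean squared error below by
$$s^2L_\tau+(s-1)^2t^{2p}\ \ge\ \frac{t^{2p}L_\tau}{t^{2p}+L_\tau}.$$
A deterministic rescaling of any unbiased sketch with risk $L_\tau$ attains this value.

## 4 Optimal Structured Sketches

Equality in Theorem 2 asks one matrix $\rho$ to make all the rank bounds tight simultaneously. We now construct such matrices.

### 4.1 Reed–Solomon Sketches

Let $q=d$ in the real case. In the complex case, let $d$ be even and $q=d/2$. Suppose that
$$D=mq^\kappa,\qquad 0\le\kappa<p,\qquad 1\le m\le q,$$
and that $q\ge p$ is a prime power. Identify $[q]$ with the field $\mathbb F_q$. Choose distinct $\alpha_1,\dots,\alpha_p\in\mathbb F_q$ and a set $\Lambda\subseteq\mathbb F_q$ of size $m$. The features are indexed by the $D$ polynomials
$$f(\xi)=\lambda\xi^\kappa+(\text{terms of lower degree}),\qquad\lambda\in\Lambda.$$
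For $\kappa=0$ these are constants, and we drop the requirement that $q\ge p$ be a prime power.

The complex case also needs sign vectors $\sigma(\lambda)\in\{\pm1\}^p$ such that any $\kappa$ coordinates are jointly uniform when $\lambda$ is uniform on $\Lambda$. These exist for every $m$ if $\kappa=0$, for even $m$ if $\kappa=1$, and for every $\kappa$ if $2^p$ divides $m$.

> **Algorithm 1: Real and Complex Reed–Solomon Sketches**
>
> 1. Draw independent Haar orthogonal matrices $O_1,\dots,O_p$ and compute $z_i=O_ix_i$.
> 2. **Real case.** For each $f$, with $j_i=f(\alpha_i)$, output $\sqrt{d^p/D}\,\prod_i z_{i,j_i}$.
> 3. **Complex case.** For each $f$, with $j_i=f(\alpha_i)$, output $\sqrt{q^p/D}\,\prod_i\big(z_{i,2j_i-1}+\mathrm i\,\sigma_i(\lambda)\,z_{i,2j_i}\big)$.

**Theorem 3 (Exact optimality).** *Algorithm 1 is unbiased. At all unit inputs with $x_i^\top y_i=t$, the real sketch has variance $L_{\rm R}(D,t)$. The complex sketch has variance $L_{\rm C}(D,t)$, and the real part of its estimator has variance $L_{\rm CtR}(D,t)$. Hence, for these values of $D$ and all $t^2\ge1/d$,*
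$$v_\tau(D,t)=L_\tau(D,t).$$

*Proof.* In the complex case, put $u_{j,\sigma}=(e_{2j-1}-\mathrm i\sigma e_{2j})/\sqrt2$. These vectors form an orthonormal basis, and conjugation exchanges $u_{j,+}$ with $u_{j,-}$. Moreover, $(u_{j,\sigma}u_{j,\sigma}^*)^{\rm s}$ is half the projection onto the span of $e_{2j-1}$ and $e_{2j}$. In the real case, put $u_{j,\sigma}=e_j$. Before the rotations,
$$\rho=\frac1D\sum_f\bigotimes_i u_{f(\alpha_i),\sigma_i(\lambda)}\,u_{f(\alpha_i),\sigma_i(\lambda)}^*.$$
This matrix has trace one. Since $\mathbb E[O_ix_iy_i^\top O_i^\top]=(x_i^\top y_i)I/d$, the sketch is unbiased. We evaluate (2), with $|T|=j$ and $|S|=k$.

*Case $k\le\kappa$.* Given $\lambda$, the values $(f(\alpha_i))_{i\in S}$ are jointly uniform, by interpolation. The signs on $S$ are also jointly uniform. Hence $\rho_{S,\emptyset}=I/d^k$, which is unchanged by symmetrization and conjugation.

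*Case $k>\kappa$.* Distinct polynomials differ at some $\alpha_i$ with $i\in S$. Their contributions to $\rho_{S,T}$ therefore have orthogonal ranges. Each contribution has trace $1/D$ and is a multiple of a projection of rank $r_{jk}$. For type CtR with $j<k$, this uses $u_{\cdot,+}\perp u_{\cdot,-}$ in a factor of $S\setminus T$.

In both cases $\|\rho_{S,T}\|^2=1/\min(r_{jk}D,d^k)$, so (2) equals (4). ∎

For example, suppose that $d\ge2p$ is a power of two. Theorem 3 then covers $D=Bd$ for all $B\le d$ in the real case, and for all $B\le d/4$ in the complex case.

**Comparison with existing couplings.** Take real weights and $D=md$ with $2\le m\le d$. For $k=|S|\ge2$, the bracket in (2) has the following expectation:

| Sketch | Expected bracket |
|---|---|
| Rademacher | $1/D-d^{-k}/D$ |
| TensorSRHT | $1/D-d^{-k}/m$ |
| ProductSRHT | $1/D-d^{-k}+(1-1/D)\big(\tfrac{m-1}{D-1}\big)^k$ |
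| Reed–Solomon | $1/D-d^{-k}$ |

The first two rows come from averaging $D$ independent features and $m$ independent blocks, respectively. In ProductSRHT, two features share their coordinate in a given factor with probability $(m-1)/(D-1)$. All three are strictly suboptimal for $p\ge2$ and $t^2\ge1/d$.

### 4.2 Fast Rotations

Theorem 3 uses only the second and fourth moments of the $O_i$. A Walsh–Hadamard transform that is occasionally skipped reproduces them exactly. The skipping probability below is suggested by the $d/2+1$ Kerdock bases (Calderbank et al., 1997).

**Lemma 4.** *Let $d$ be a power of two and $H$ the $\pm1$ Hadamard matrix. Let $M=I$ with probability $2/(d+2)$, and $M=H/\sqrt d$ otherwise. Let $P,P'$ be uniform signed permutation matrices, with $M,P,P'$ independent. Then $PMP'$ has the same second and fourth moments as a Haar orthogonal matrix.*

The proof is in Appendix A.1. With these rotations, Theorem 3 still holds and Algorithm 1 takes $O(pd\log d+pD)$ operations per input.

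### 4.3 Other Numbers of Features

For real weights, the bound stays sharp without the arithmetic conditions of Section 4.1. The next two results are proved in Appendices A.2 and A.3.

**Proposition 5.** *If $2d\le D\le d^2/(72p)$ and $t^2\ge1/d$, then $v_{\rm R}(D,t)=L_{\rm R}(D,t)$.*

**Corollary 6 (Variance staircase).** *Fix $p$ and $t\ne0$. As $d\to\infty$, uniformly in $D\ge1$,*
$$D\,v_{\rm R}(D,t)=\sum_{k=1}^p\binom pkt^{2(p-k)}(1+t^2)^k\Big(1-\frac D{d^k}\Big)_++o(1).\tag{6}$$

For $D\ll d$, the sum in (6) is the Gaussian value $(1+2t^2)^p-t^{2p}$, so no coupling helps to first order. Its $k$-th term disappears at $D=d^k$, and no coupling can remove it earlier.

### 4.4 Nearly Orthogonal Inputs

Wacker et al. (2024) observed that, for even $p$, TensorSRHT can lose to independent sampling on orthogonal inputs. This reflects the change of sign of $a$ at $t^2=1/d$, where a different code becomes optimal.

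**Proposition 7.** *If $D\le d$ and $t^2\le1/d$, then*
$$v_{\rm R}(D,t)=(a+c)^{p-1}(a+c/D)-t^{2p}.$$
*This value is attained by the real case of Algorithm 1 with the index words $(j_1,\dots,j_p)=(\ell,1,\dots,1)$, $\ell\in[D]$.*

*Proof.* Here $-c/2\le -c/d\le a\le0$, so $|a|\le a+c$. It follows that, for $g\in[0,1]^p$,
$$\prod_i(a+cg_i)\ \ge\ (a+c)^{p-1}\Big(a+c\prod_ig_i\Big).$$
Indeed, both sides are multilinear and agree at $(1,\dots,1)$. At a vertex with $k\ge1$ zeros, the claim is $a^k(a+c)^{p-k}\ge a(a+c)^{p-1}$.

Write $\rho=\sum_\ell s_\ell\bigotimes_iu_{i\ell}u_{i\ell}^\top$ with $s_\ell\ge0$ and unit vectors $u_{i\ell}$. By (3), the second moment over the rotations is
$$\sum_{\ell,\ell'}s_\ell s_{\ell'}\prod_i\big(a+c(u_{i\ell}^\top u_{i\ell'})^2\big)\ \ge\ (a+c)^{p-1}\big(a(\operatorname{tr}\rho)^2+c\|\rho\|^2\big).$$
Apply (1), note that $a+c/D\ge t^2\ge0$, and conclude as in Theorem 2. The stated words give equality throughout. ∎

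For $d\ge3$, $p,D\ge2$ and $t^2<1/d$, this value is strictly below $L_{\rm R}$. The threshold in Theorem 2 is therefore sharp.

The exception disappears under the integrated error that Wacker et al. (2024) use as their optimization objective.

**Corollary 8 (Optimality for every data distribution).** *Let $D$ be as in the real case of Theorem 3, and let $Q$ be any probability distribution on the unit sphere. Among unbiased invariant real sketches with $D$ features, the Reed–Solomon sketch minimizes*
$$\iint\mathbb V[\hat k(x,y)]\,dQ(x)\,dQ(y).$$

*Proof.* View $a$ and $c$ as functions of $(x,y)$ through $t=x^\top y$. Then $a$ is a positive multiple of $\langle xx^\top-I/d,\ yy^\top-I/d\rangle$, and $c$ is a polynomial in $t$ with nonnegative coefficients. Both are positive definite kernels, and hence so is $a^{p-k}c^k$. Its integral against $Q\otimes Q$ is nonnegative.

For real weights $\rho_{S,T}$ does not depend on $T$, so the total coefficient of $S$ in (2) is $a^{p-|S|}c^{|S|}$. The proof of Theorem 2 now applies with the integrated coefficients, and Theorem 3 gives equality. ∎

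## 5 Sketches with Tied Factors

We now require unbiasedness only for the polynomial kernel. A *tied sketch* has features $\Phi(x)_\ell=\prod_iw_{i,\ell}^*x$, with complex weights of any joint law, and satisfies $\mathbb E\hat k(x,y)=(x^\top y)^p$ on $\mathbb R^d$. By polynomial continuation, it is then unbiased for $(y^*x)^p$ on $\mathbb C^d$.

Let $v_{\rm tied}(D,t)$ be the infimum, over tied sketches, of the largest variance at complex unit vectors with $y^*x=t\in[-1,1]$. Equivalently, it is the least variance at real unit inputs with $x^\top y=t$ among sketches whose law is unitarily invariant, such as the complex Gaussian sketch.

### 5.1 Exact Optima

Let $\mathrm{Sym}^k$ be the symmetric subspace of $(\mathbb C^d)^{\otimes k}$, of dimension $N_k=\binom{d+k-1}k$. Let $F_\ell$ be the projection of $\otimes_iw_{i,\ell}$ onto $\mathrm{Sym}^p$. In this section we set
$$\rho=N_p^{-1}\sum_\ell F_\ell F_\ell^*,\qquad\text{so that}\qquad\hat k(x,y)=N_p\,(y^{\otimes p})^*\rho\,x^{\otimes p}.$$
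Write $\rho_k$ for the partial trace of $\rho$ over $p-k$ factors. The following analogue of Lemma 1 is proved in Appendix B.1.

**Lemma 9.** *There are real numbers $\gamma_k=\gamma_k(d,p,t)$ such that, for every Hermitian $\rho$ on $\mathrm{Sym}^p$, all unit vectors with $y^*x=t$, and a Haar unitary matrix $U$,*
$$\mathbb E|\hat k(Ux,Uy)|^2=\sum_{k=0}^p\gamma_k\|\rho_k\|^2,\qquad\sum_{k=0}^p\frac{\gamma_k}{N_k}=t^{2p}.$$
*As $d\to\infty$, $\gamma_k\to\binom pk^2t^{2(p-k)}$. For $t=1$, $\gamma_k=\binom pk^2\prod_{j=0}^{p-1}\frac{d+j}{d+p+j}$.*

Our constructions use one rotation. For a multiset $B$ of $p$ elements of $[d]$, let $e_B\in\mathrm{Sym}^p$ be the normalized symmetrization of $\otimes_{j\in B}e_j$. These vectors form an orthonormal basis. A probability distribution $\mu$ on multisets defines the *monomial sketch*
$$\Phi(x)_B=\sqrt{N_p\,\mu(B)}\;e_B^*(Ux)^{\otimes p},\qquad\mu(B)>0.$$
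Each feature is a constant times $\prod_{j\in B}(Ux)_j$. The sketch is unbiased by Schur's lemma, since $\mathrm{Sym}^p$ is irreducible under the unitary group.

For this sketch, $\rho_k$ is diagonal. Its diagonal is the law $\mu_k$ of the multiset obtained by drawing $B\sim\mu$ and keeping $k$ of its $p$ elements at random. By Lemma 9, the variance is
$$\sum_{k=1}^p\gamma_k\big(\|\mu_k\|_2^2-1/N_k\big).\tag{7}$$

**Theorem 10.** *Suppose that all $\gamma_k\ge0$. This holds for $t=1$, and for fixed $p$ and $t\neq0$ once $d$ is large. Then*
$$v_{\rm tied}(D,t)\ \ge\ \sum_{k=1}^p\gamma_k\left(\frac1{D\binom pk}-\frac1{N_k}\right)_+.\tag{8}$$
*Equality holds if $D\le d/p$. It also holds if there are $D$ subsets of $[d]$ of size $p$ that cover all points equally often and pairwise share at most one point.*

*Proof.* Let $F_{\ell,S}$ be the symmetrization of $\otimes_{i\in S}w_{i,\ell}$. Then
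$$F_\ell=\binom pk^{-1}\sum_{|S|=k}F_{\ell,S}\otimes F_{\ell,[p]\setminus S}.$$
Hence $\operatorname{rank}\rho_k\le\min(D\binom pk,N_k)$. Unbiasedness gives $\mathbb E\operatorname{tr}\rho=1$, and (8) follows from (1) and Lemma 9 as in Theorem 2.

For equality, take $\mu$ uniform on $D$ disjoint $p$-sets, or on the given family. Each $\mu_k$ with $k\ge1$ is then uniform on $D\binom pk$ sets, except that in the second case $\mu_1$ is uniform on $[d]$. Thus (7) equals the right side of (8). ∎

The rank bound here is the partial derivative argument of Nisan and Wigderson (1997). For $D=1$ and $t=1$, (8) amounts to a permanent inequality of Pate (1984).

**Example.** Take $d=16$, $p=4$ and $D=20$. The 20 lines of the affine plane of order four give an optimal sketch at $t=1$, with variance $0.116$ at every unit $x=y$. The formula of Wacker et al. (2024) gives $0.511$ for complex TensorSRHT at $x=y=(1/4,\dots,1/4)^\top$.

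### 5.2 The Staircase for All Numbers of Features

**Theorem 11.** *Fix $p$ and $t\ne0$. As $d\to\infty$, uniformly in $D\ge1$,*
$$D\,v_{\rm tied}(D,t)=\sum_{k=1}^p\binom pkt^{2(p-k)}\left(1-\frac{p!}{(p-k)!}\,\frac D{d^k}\right)_++o(1).\tag{9}$$

The $k$-th term vanishes when $D$ reaches, asymptotically, the number of blocks of a Steiner $(d,p,k)$ system. This is a family of $p$-subsets of $[d]$ covering each $k$-subset exactly once.

Steiner systems alone do not prove the theorem. They contain no monomials with repeated variables, and for $k\ge2$ this leaves a term of order $d^{-k-1}$ in (7) however large $D$ is. The proof in Appendix B.2 cancels these terms exactly, using $o(D)$ further features.

### 5.3 Comparing the Sketches

The table gives the limit of $D$ times the risk as $d\to\infty$, for $p=3$ and $t=1$. The rows for existing sketches follow from the formulas of Wacker et al. (2023, 2024).

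| Sketch | $D\ll d$ | $D\sim d/3$ | $D=d$ | $D\sim d^2/6$ | $D=d^2$ |
|---|---|---|---|---|---|
| Real Rademacher | 26 | 26 | 26 | 26 | 26 |
| Real TensorSRHT, ProductSRHT | 26 | 24 | 20 | 20 | 20 |
| **Real Reed–Solomon** | 26 | 24 | 20 | 18 | 8 |
| Complex Rademacher | 7 | 7 | 7 | 7 | 7 |
| Complex TensorSRHT, ProductSRHT | 7 | 6 | 4 | 4 | 4 |
| **Complex Reed–Solomon** | 7 | 5 | 4 | 2 | 1 |
| **Optimal tied sketch** | 7 | 4 | 4 | 1 | 1 |

## 6 Conclusion

The variance of a polynomial sketch splits into interactions of orders $1,\dots,p$, and cancelling order $k$ takes on the order of $d^k$ features. Reed–Solomon codes achieve this cancellation optimally for tensor products, and Steiner systems do so for tied factors.

These results concern features that are products of linear forms. They do not constrain hierarchical sketches (Ahle et al., 2020), which scale better in $p$. Within the product class, we have not determined the exact minimum for every finite $(d,p,D)$. For $t^2<1/d$, we have found the pointwise minimum only for real weights and $D\le d$. The tied problem with the worst case restricted to real inputs also remains open.

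## Appendix A. Proofs for Section 4

### A.1 Proof of Lemma 4

The second moments agree because signed permutations and orthogonal matrices have the same invariant 2-tensors.

For the fourth moments, let $\Pi_0=\mathbb E\,O^{\otimes4}$ for Haar $O$. This is the orthogonal projection onto the span of the three pairing tensors. Similarly, $\Pi=\mathbb E\,P^{\otimes4}$ projects onto the span of these tensors and $\Delta=\sum_je_j^{\otimes4}$. The tensor $\Pi_0\Delta$ is the sum of the three pairings divided by $d+2$, so $\|\Pi_0\Delta\|^2=3d/(d+2)$.

Put $\Delta'=\Delta-\Pi_0\Delta$. The orthogonal map $M^{\otimes4}$ fixes the pairings and preserves their orthogonal complement. Hence $\Pi M^{\otimes4}\Pi-\Pi_0$ is a fixed operator multiplied by
$$\langle\Delta',M^{\otimes4}\Delta'\rangle=\sum_{i,j}M_{ij}^4-\frac{3d}{d+2}.$$
The sum equals $d$ for $M=I$ and $1$ for $M=H/\sqrt d$. Its mean is therefore $3d/(d+2)$, and $\mathbb E(PMP')^{\otimes4}=\Pi_0$. ∎

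### A.2 Proof of Proposition 5

We first construct $D$ sparse unit vectors with $\sum_\ell u_\ell u_\ell^\top=\theta I$, where $\theta=D/d\ge2$. We use the spectral tetris method of Casazza et al. (2011).

Process the coordinates $j=1,\dots,d$ in order. Suppose that the $j$-th diagonal entry still lacks mass $n+\varepsilon$, with $n$ an integer and $0\le\varepsilon<1$. Add $n$ copies of $e_j$. If $\varepsilon>0$, also add the two vectors
$$\sqrt{\varepsilon/2}\,e_j\pm\sqrt{1-\varepsilon/2}\,e_{j+1}.$$
Their off-diagonal contributions cancel, and they put mass $2-\varepsilon<\theta$ on coordinate $j+1$. At $j=d$ the missing mass is an integer, because the total trace is $D$. Each coordinate is used by at most $\theta+4\le3\theta$ vectors. The graph joining non-orthogonal vectors therefore has maximum degree at most $6\theta$.

By the theorem of Sauer and Spencer (1978), two graphs on $D$ vertices with maximum degrees $\delta_1,\delta_2$ have edge-disjoint placements if $2\delta_1\delta_2<D$. Since $2(p-1)(6\theta)^2<D$, we can successively place $p$ edge-disjoint copies of our graph on $[D]$.

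Label the vectors as $u_{i,\ell}$ according to the $i$-th copy, and take $\rho=D^{-1}\sum_\ell\bigotimes_iu_{i,\ell}u_{i,\ell}^\top$. For $|S|=1$ we get $\rho_{S,T}=I/d$. Two distinct features are non-orthogonal in at most one factor, so $\|\rho_{S,T}\|^2=1/D$ for $|S|\ge2$. After independent Haar rotations, this sketch is unbiased and has variance $L_{\rm R}$ by Lemma 1. ∎

### A.3 Proof of Corollary 6

The lower bound follows from (5), since $a\to t^2$ and $c\to1+t^2$. It is exact for $D\le d$ by Theorem 3, and for $D\ge d^p$ because the full tensor product has zero variance.

For the remaining $D$, it suffices to prove the upper bound along a subsequence of any sequence $D=D(d)$. We may thus assume that $D/d^\kappa\to\infty$ and $D=O(d^{\kappa+1})$ for some $0\le\kappa<p$.

Let $n$ be the least prime that is at least $\max(d,D^{1/(\kappa+1)})$. By the prime number theorem, $n$ is asymptotic to this maximum. Pad the inputs with zeros to dimension $n$, and apply Theorem 3 with $m=\lfloor D/n^\kappa\rfloor\le n$. This uses $mn^\kappa=(1-o(1))D$ features.

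In the resulting variance, the terms with $k\le\kappa$ vanish. For $k>\kappa$ we have $1-D/n^k=(1-D/d^k)_++o(1)$. This proves (6). ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Lemma 9

The matrices $(uu^*)^{\otimes p}$ with $\|u\|=1$ span the Hermitian operators on $\mathrm{Sym}^p$. It is enough to prove the polarized identity for two such matrices, given by $u$ and $v$. Their $k$-factor partial traces have inner product $|u^*v|^{2k}$. Writing $(x,y)$ for the rotated pair, the polarized left side is
$$G(u,v)=N_p^2\,\mathbb E\Big[(u^*x)^p(v^*y)^p\,\overline{(u^*y)^p(v^*x)^p}\Big].$$
This is a unitarily invariant polynomial of bidegree $(p,p)$ in each of $u$ and $v$. By the first fundamental theorem of invariant theory, it is a polynomial in their inner products. For unit vectors it therefore equals $\sum_{k=0}^p\gamma_k|u^*v|^{2k}$. The coefficients are real, since $G(v,u)=\overline{G(u,v)}$. This proves the first identity. The second follows by taking $\rho=I/N_p$, for which $\hat k=t^p$.

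As $d\to\infty$, the components of $\sqrt d\,x$ and $\sqrt d\,y$ in the span of $u,v$ converge, with all moments, to standard complex Gaussian vectors $g,h$ with $\mathbb E[gh^*]=tI$. Also $N_p/d^p\to1/p!$.

In Wick's formula, exactly $p!^2\binom pk^2$ pairings match $k$ copies of $u^*g$ with copies of $\overline{v^*g}$. Each contributes $t^{2(p-k)}|u^*v|^{2k}$. Thus
$$G(u,v)\to\sum_k\binom pk^2t^{2(p-k)}|u^*v|^{2k}.$$
Polynomials of degree at most $p$ that converge pointwise on $[0,1]$ converge coefficientwise, which gives the limit of $\gamma_k$.

For $t=1$, write $x=y=g/\|g\|$ with $g$ standard Gaussian in $\mathbb C^d$. The norm is independent of the direction, and $\mathbb E\|g\|^{4p}=d(d+1)\cdots(d+2p-1)$. The same count of pairings gives
$$\gamma_k=\frac{N_p^2\,p!^2\binom pk^2}{\mathbb E\|g\|^{4p}},$$
which is the stated value. ∎

### B.2 Proof of Theorem 11

We use the following result.

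**Theorem (Keevash, 2018, Theorem 1.3).** *Fix $p$. For all sufficiently large $n\equiv p\pmod{\operatorname{lcm}(1,\dots,p)}$, the $p$-subsets of $[n]$ can be partitioned into Steiner $(n,p,p-1)$ systems, each of which is partitioned into Steiner $(n,p,p-2)$ systems, and so on down to Steiner $(n,p,1)$ systems.*

We regard a single block as a Steiner $(n,p,0)$ system, and the family of all blocks as a Steiner $(n,p,p)$ system.

The lower bound in (9) follows from (8), Lemma 9 and $N_k\sim d^k/k!$. For the upper bound we again pass to subsequences. Bounded $D$ is covered by Theorem 10. For $D\ge N_p$, the full set of monomials has zero variance. We may therefore assume that
$$D/d^\kappa\to\infty,\qquad D=O(d^{\kappa+1})$$
for some $0\le\kappa<p$.

Let $n\ge d$ be the least integer covered by Keevash's theorem for which $\binom n{\kappa+1}/\binom p{\kappa+1}\ge D$. Then $n=O(d)$. Pad the inputs to $\mathbb C^n$. From now on, $N_k$ and $\gamma_k$ refer to dimension $n$. Our choice of $n$ gives, for all $k>\kappa$,
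$$1-\frac{D\binom pk}{N_k}=\left(1-\frac{p!}{(p-k)!}\,\frac D{d^k}\right)_++o(1).\tag{10}$$

*Step 1: Decomposing the uniform law.* For a permutation $\pi$ of $[p]$, colour its $\mathrm{cyc}(\pi)$ cycles independently and uniformly from $[n]$. This produces a word in $[n]^p$. Let $\nu^\pi$ be the law of its multiset.

Fix a multiset $B$. There are exactly $p!$ pairs consisting of a word with multiset $B$ and a permutation fixing that word. If $B$ has a repeated element, then half of these pairs have an odd permutation. Otherwise none has. The uniform law on multisets is therefore
$$\frac{\binom np}{N_p}\,\mathrm{Unif}(p\text{-sets})+\sum_{\pi\text{ odd}}\frac{2n^{\mathrm{cyc}(\pi)}}{p!\,N_p}\,\nu^\pi.\tag{11}$$

*Step 2: Thinning each component.* By Carathéodory's theorem, there is a law supported on $O(n^\kappa)$ colourings under which any $\kappa$ or fewer cycles of $\pi$ still receive independent uniform colours. Let $\tilde\nu^\pi$ be the induced law on multisets.

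Next, let $\mathcal B$ be a union of Steiner $(n,p,\kappa)$ systems within one Steiner $(n,p,\kappa+1)$ system. The smaller systems have $O(n^\kappa)=o(D)$ blocks each, and the larger has at least $D$. We can thus choose $|\mathcal B|=(1-o(1))D$ while leaving room for the supports of all the $\tilde\nu^\pi$ among $D$ features.

Define $\mu$ by replacing $\mathrm{Unif}(p\text{-sets})$ with $\mathrm{Unif}(\mathcal B)$, and each $\nu^\pi$ with $\tilde\nu^\pi$, in (11).

*Step 3: Orders $k\le\kappa$.* Each $k$-set lies in equally many blocks of $\mathcal B$, and any $k$ positions meet at most $\kappa$ cycles. The replacements therefore preserve the $k$-element marginals. The uniform law on multisets corresponds to $\rho=I/N_p$, whose partial traces are $I/N_k$. Hence $\mu_k$ is uniform, and the $k$-th term of (7) is zero.

*Step 4: Orders $k>\kappa$.* No two blocks of $\mathcal B$ share a $k$-set. The $k$-element marginal of $\mathrm{Unif}(\mathcal B)$ thus has squared norm $1/(|\mathcal B|\binom pk)$. Its weight in (11) is $1-o(1)$.

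Now fix an odd $\pi$ and put $j=p-\mathrm{cyc}(\pi)\ge1$. Its weight in (11) is $O(n^{-j})$. Any $k$ positions meet at least $\kappa+1-j$ cycles, and $\kappa+1-j\le\kappa$. Every multiset therefore has probability $O(n^{j-\kappa-1})$ under $\tilde\nu^\pi_k$, a bound that is trivial when $j>\kappa$.

The squared $\ell_2$ norm of a probability vector is at most its largest entry. The weighted component therefore has squared norm
$$O(n^{-2j}\,n^{j-\kappa-1})=O(n^{-\kappa-2})=o(1/D).$$
By the triangle inequality, $D\|\mu_k\|_2^2=1/\binom pk+o(1)$. Substituting this into (7), and using (10) and the limit of $\gamma_k$, gives the upper bound in (9). ∎
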